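# Objective Acceptance in Value-Based Argumentation Frameworks: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

Abstract

*In this paper I give a short proof of Bench-Capon's theorem on objective acceptance, which identifies the arguments in a cycle with two values that must be accepted however those values are ranked. Removing the attacks that fail leaves disjoint paths, and an argument is accepted exactly when its position in its path is odd. No cases on the length of the cycle or of its chains are needed.*

*Bench-Capon also states a chain rule for arbitrary frameworks with two values. I show that this rule is false as stated, and prove an exact replacement for all finite two-valued frameworks without monochromatic cycles. A slightly amended chain rule follows when, in addition, no argument at which chains meet attacks an argument of its own value.*

## 1. Introduction

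People who disagree about what matters most may still be obliged to agree about particular arguments. Bench-Capon (2002) made this precise by adding values to the argumentation frameworks of Dung (1995). His main result is that in the resulting *Value-Based Argumentation Frameworks* (*VAFs*) an argument under attack can be accepted on every ranking of the values. I write BC *n* for Property *n* of that paper. The full form of the result for cycles is BC 16, which describes the preferred extension of every cycle with two values, and contains BC 11, 13, 14 and 15.

The original proof goes in stages. It treats the three-cycle, refers to Bench-Capon and Dunne (2002) for longer odd cycles, divides even cycles into three kinds, and finally considers chains that follow odd chains. At each stage the status of a chain's last argument is worked out and then passed to the next chain. The simplification offered here is to count straight through any change of value at which the attack succeeds. A single count then replaces all the stages.

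The ingredients are not mine. That a failed attack breaks a cycle, and that acceptance alternates along a chain, are Bench-Capon's observations. That an acyclic relation has a unique solution goes back to von Neumann and Morgenstern (1944) and, for argumentation, to Dung (1995). Its use for *VAFs* is standard (see Kim, Ordyniak and Szeider 2011). Evaluating one part of a framework and deleting what it defeats in the rest is the idea of splitting (Baumann 2011). Everything needed from this work is proved below. I have not consulted the 2002 report, and I rely on memory for the journal version (Bench-Capon 2003).

Beyond cycles, BC 17 classifies the arguments of any *VAF* with two values. It is supported by examples rather than by a proof, and it is restated by Jeromela (2019), who formalises its conventions. Each of its three clauses can fail, so I prove a corrected classification in its place.

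Section 2 gives the definitions. Section 3 proves the main theorem, Property 6, and then passes to fuller frameworks and to cycles with more values. Section 4 works an example, and Section 5 concludes.

## 2. Value-Based Argumentation Frameworks

The first two definitions follow Bench-Capon.

**Definition 1:** A *VAF* consists of a finite, non-empty set $AR$ of arguments, a binary relation of *attack* on $AR$, and a value $val(x)$ for each argument $x$. A *ranking* is a strict total order on the values. Given a ranking, $x$ *defeats* $y$ if $x$ attacks $y$ and $val(y)$ is not ranked above $val(x)$. An attack which is not a defeat *fails*.

**Definition 2:** A set $A$ of arguments is *admissible* if no member of $A$ defeats a member of $A$, and every argument that defeats a member of $A$ is defeated by a member of $A$. A *preferred extension* is a maximal admissible set.

I picture values as colours. A path, cycle or *VAF* is *monochromatic* if it has one colour, *dichromatic* if it has exactly two, and *polychromatic* if it has at least two. Like Bench-Capon, who needs this in order to speak of *the* preferred extension, I assume throughout that there is no monochromatic cycle of attacks. In particular no argument attacks itself.

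**Definition 3:** The *kernel* of a finite acyclic directed graph is the set $E$ of vertices satisfying

$$x\in E \iff \text{there is no edge from a member of } E \text{ to } x. \tag{$*$}$$

There is exactly one such set: list the vertices so that all edges point forward, and $(*)$ decides them one after another. The kernel of a path consists of its first, third, fifth, … vertices. The kernel of a disjoint union is the union of the kernels.

## 3. Properties of *VAFs*

I begin with the standard fact, which includes BC 9.

**Property 4:** *Given a ranking, a VAF without monochromatic cycles has a unique, non-empty preferred extension, namely the kernel of its graph of defeats.*

**Proof:** Rank never rises along a defeat, so a cycle of defeats would be monochromatic. Hence we can list the arguments with all defeats pointing forward. The kernel $E$ contains the first argument, and is admissible by $(*)$. Suppose an admissible set $A$ is not contained in $E$, and let $x$ be the earliest member of $A\setminus E$. Some $y\in E$ defeats $x$, so some $z\in A$ defeats $y$. Since $z$ is earlier than $x$, it lies in $E$, which contradicts $y\in E$. So $E$ contains every admissible set. ∎

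**Definition 5:** An argument is *accepted* under a ranking if it lies in the preferred extension. It is *objectively acceptable* if accepted under every ranking, *indefensible* if accepted under none, and *subjectively acceptable* otherwise.

Now take a *VAF* consisting of a single polychromatic cycle. Its *chains* are its maximal monochromatic paths, each numbered from 1 in the direction of attack. A chain is *odd* or *even* according to its number of members. Here is the main theorem.

**Property 6 (BC 16):** *Given a ranking, a dichromatic cycle has as its preferred extension:*

(i) *the odd numbered members of each chain that follows an even chain;*

(ii) *the odd numbered members of each chain of the preferred value;*

(iii) *the even numbered members of each remaining chain.*

**Proof:** Say red is preferred to blue. The attacks that fail are those from blue to red. Removing them cuts the cycle into paths, each made of a red chain followed by a blue chain. By Property 4 the accepted arguments are those in odd positions on these paths. The $k$th member of a red chain has position $k$. The $k$th member of a blue chain has position $m+k$, where $m$ is the length of the preceding chain. So every chain contributes its odd numbered members, except that a blue chain with $m$ odd contributes its even numbered members. ∎

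Clause (i) does not mention the ranking. So in a chain that follows an even chain the odd numbered members are objectively acceptable, and the others are indefensible. This gives BC 15, of which BC 13 and BC 14 are the cases of odd and even cycles. BC 11, on the three-cycle, is the case $m=2$, $k=1$. The proof of the main result is complete.

I turn to dichromatic *VAFs* which need not be cycles. Here Bench-Capon ends a chain at an argument with several attackers, and starts a new chain at its successor. BC 17 then makes three claims:

1. An even numbered argument is indefensible if its chain is preceded only by even chains, or if its chain is preceded by an odd chain and it is also directly attacked by one.
2. An argument is objectively acceptable if it occurs only at odd numbers, in chains preceded only by even chains.
3. All other arguments are subjectively acceptable.

Consider, however, Figure 1.

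```
      a
    ↗   ↘
  r       c → d → e
    ↘   ↗
      b
```

**Figure 1: A counterexample to BC 17**

Let $r$ be red and the rest blue. The chain $de$ is preceded only by the even chains $ac$ and $bc$, so the first two claims make $e$ indefensible and $d$ objectively acceptable. But when red is preferred the extension is $\{r,c,e\}$, and both claims fail. Next make $r$ blue as well, and add an isolated red argument. Now $de$ is preceded by the odd chains $rac$ and $rbc$, so the third claim makes $d$ subjectively acceptable. In fact $d$ is indefensible.

A correct rule needs no chains. Define three sets, none of which depends on a ranking:

- $K$ is the kernel of the graph on $AR$ whose edges are the attacks between arguments of the same colour;
- $S$ is the set of arguments attacked by a member of $K$ of the other colour;
- $K'$ is the kernel of the same graph after the vertices in $S$ are deleted.

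**Property 7:** *In a dichromatic VAF without monochromatic cycles, an argument is accepted when its own value is preferred if and only if it is in $K$, and when the other value is preferred if and only if it is in $K'$. It is therefore objectively acceptable, subjectively acceptable or indefensible according as it lies in both, one or neither of these sets.*

**Proof:** Say red is preferred, and let $E$ be the preferred extension. A red argument is defeated by just its red attackers. So the red part of $E$ satisfies $(*)$ for the attacks among red arguments, and equals the red part of $K$. A blue argument is defeated by all its attackers, so it is in $E$ exactly when it is outside $S$ and no blue member of $E$ attacks it. This is the condition that determines the blue part of $K'$. The other ranking is symmetric. ∎

The trouble in Figure 1 is that chains meet at $c$ and then continue in the same colour. If this is excluded, Property 7 can be read as a rule about chains.

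**Definition 8:** In a dichromatic *VAF*, a *junction* is an argument with at least two attackers, at least one of them of its own colour. The *VAF* is *plain* if no junction attacks an argument of its own colour.

In a plain *VAF*, the *chains of* $x$ are the monochromatic paths that end at $x$ and start at an argument with no attacker of its own colour. Following Bench-Capon, if $x$ has an attacker of the other colour then $x$ alone also counts as a chain. The *number* of $x$ in such a chain is the length of the chain, counted in arguments. A chain is *preceded by an odd chain* if its first member has an attacker of the other colour which is odd numbered in all of its own chains. Otherwise it is *preceded only by even chains*.

**Property 9:** *In a plain dichromatic VAF without monochromatic cycles, an argument is:*

(i) *indefensible if and only if it is even numbered in a chain preceded only by even chains, or is even numbered in one chain and odd numbered in another, each preceded by an odd chain;*

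(ii) *objectively acceptable if and only if it is odd numbered in all its chains, and all are preceded only by even chains;*

(iii) *subjectively acceptable in every other case.*

**Proof:** For a chain of $x$, let $k$ be its length, and let $s$ be 1 if its first member is in $S$ and 0 if not.

Let $y$ be an attacker of $x$ of the same colour. By plainness, no monochromatic path ending at $y$ contains a junction. So $y$ is next to last in exactly one chain of $x$. In the part of this chain ending at $y$, each member after the first is attacked only by its predecessor, so only the first can be in $S$. Hence $y\in K$ exactly when $k-1$ is odd, and $y\in K'$ exactly when $k-1-s$ is odd. Also $x\in S$ exactly when $x$ has a chain with $k=s=1$. By $(*)$, therefore,

$$x\in K \iff k \text{ is odd for every chain of } x,$$
$$x\in K' \iff k-s \text{ is odd for every chain of } x.$$

The first line, applied to attackers, shows that $s=1$ exactly when the chain is preceded by an odd chain. Both conditions hold exactly when every chain has $k$ odd and $s=0$. Both fail exactly when some chain has $k$ even and $s=0$, or two chains with $s=1$ have lengths of opposite parity. Now apply Property 7. ∎

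This is BC 17 for plain frameworks, with one amendment. The second alternative in (i) appears in Bench-Capon's discussion, but he reduces it to a direct attack by an odd chain, as when $x$ forms a chain on its own. The wider form is needed. Let a red argument attack blue $a$ and $b$, with further blue arguments arranged as $a\to x$ and $b\to c\to x$. Then $x$ is indefensible although no red argument attacks it.

Finally, the count used for Property 6 works for any number of values. As I recall it, the following criterion corresponds to the one for "lines of argument" in Bench-Capon (2003), and I claim no novelty for the statement.

**Property 10:** *In a VAF consisting of one polychromatic cycle, let $x$ be the $k$th member of the chain $C_0$. Going backwards, list the chains $C_0,C_1,\dots,C_r$, stopping just before a value is repeated. If $C_1,\dots,C_r$ are all even, then $x$ is objectively acceptable for odd $k$ and indefensible for even $k$. Otherwise $x$ is subjectively acceptable.*

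**Proof:** Remove the failed attacks. Going backwards along the path containing $x$, rank rises at each change of chain, so no value recurs. The path therefore starts at the head of some $C_j$ with $0\le j\le r$, and $x$ has position $k+|C_1|+\dots+|C_j|$. Every such $j$ occurs: rank the values of $C_0,\dots,C_j$ in increasing order, above all other values. These positions all have the parity of $k$ exactly when $C_1,\dots,C_r$ are all even. ∎

## 4. An Example from the Moral Domain

Bench-Capon analyses a dispute over whether Hal, a diabetic, may take Carla's insulin. Arguments $a,c,e,f$ rest on the value of life, and $b,d$ on the value of property. The attacks within a value form the path $e\to a\to f\to c$. The attacks between values are $b\to a$, $b\to e$, $d\to c$, $a\to d$ and $c\to b$.

This *VAF* is neither a cycle nor plain, but Property 7 applies. Counting along the path, and adding the isolated vertices $b$ and $d$, gives $K=\{e,f,b,d\}$. Then $S=\{a,c,e\}$, and deleting it leaves $K'=\{b,d,f\}$. So $b$, $d$ and $f$ are objectively acceptable, $a$ and $c$ are indefensible, and $e$ is accepted exactly when life is preferred. This agrees with Bench-Capon's analysis.

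## 5. Concluding Remarks

In this paper I have reduced the theorem on dichromatic cycles to one count. Once the failed attacks are removed, an argument stands at position $k$ under one ranking and at position $m+k$ under the other. The parties must therefore agree about it exactly when $m$ is even.

The chain rule stated for arbitrary dichromatic frameworks does not hold. For finite frameworks without monochromatic cycles, its place is taken by a comparison of two kernels, and in plain frameworks this comparison gives back the chain rule with one clause widened.

## References

Baumann, R. (2011). Splitting an argumentation framework. *Proceedings of LPNMR 2011*, 40–53.

Bench-Capon, T. (2002). Value-based argumentation frameworks. arXiv:cs/0207059.

Bench-Capon, T. (2003). Persuasion in practical argument using value-based argumentation frameworks. *Journal of Logic and Computation* 13, 429–448.

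Bench-Capon, T. and Dunne, P. E. (2002). Value based argumentation frameworks. Technical report, University of Liverpool.

Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 321–357.

Jeromela, J. (2019). *Semi-Abstract Value-Based Argumentation Framework*. Bachelor's thesis, TU Wien. arXiv:2309.14112.

Kim, E. J., Ordyniak, S. and Szeider, S. (2011). Algorithms and complexity results for persuasive argumentation. arXiv:1104.4290.

von Neumann, J. and Morgenstern, O. (1944). *Theory of Games and Economic Behavior*. Princeton University Press.
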